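# Sparse Link Recommendations for Expected All-Pairs Distances

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parotsidis, Pitoura and Tsaparas studied how to recommend links that reduce the expected distances of one user, and they proposed expected all-pairs distances as the next objective. We study this objective when recommendations go to the whole network. The network is a connected, undirected, unweighted graph on $n$ nodes. The candidate links are arbitrary, and each is accepted independently with a known probability of at least $p$. We compare against recommending *every* candidate, which no policy can beat.

We show that a single batch of $n\,(\log n/p)^{O(1)}$ recommendations comes within a factor $O((\log\log n)^2)$ of this benchmark. The guarantee holds for the expected sum of all distances and, simultaneously, for the expected sum of distances of every user. For fixed $\varepsilon>0$ and $p\ge n^{-o(1)}$, we also obtain a factor $2+\varepsilon$ for all pairs while showing each user only $n^{o(1)}$ links, provided that a link may be shown to either endpoint. No constant below 2 is possible with $o(n^2)$ links. Both algorithms are randomized and run in polynomial time.

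**Keywords:** Probabilistic Networks, Link Recommendations, Node Centrality, Spanners

## 1. INTRODUCTION

A social network can shorten the distances between its users by recommending links, but it cannot make the users accept them. Parotsidis, Pitoura and Tsaparas [16] modeled this by giving each candidate link an acceptance probability. For links incident to one user, they proved that the expected reduction of that user's distances is submodular. They left the expected all-pairs distances as future work.

In this paper, we consider the all-pairs objective with candidate links anywhere in the network. The analysis of [16] rests on the fact that a shortest path from the chosen user contains at most one probabilistic edge, and this fact now fails. A path with $\ell$ recommended links may appear with probability only $p^\ell$. Two users can then be close in almost every outcome although every particular short path between them is very unlikely. A small set of recommendations has to reproduce the combined effect of these unlikely paths, and it is chosen before any of them is revealed.

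We ask how many recommendations are needed to do nearly as well as recommending all candidates. Throughout, the graph is connected, undirected and unweighted, and acceptances are independent with known probabilities of at least $p$. We make the following contributions:

- We give a polynomial-time algorithm that selects $n(\log n/p)^{O(1)}$ links in total. With high probability, every distance $d$ of the benchmark becomes at most $O((\log\log n)^2)\,d+O(\log n)$. The expected all-pairs sum, and the expected distance sum of each user, are within a factor $O((\log\log n)^2)$ of the benchmark (Theorem 5.1 and Corollary 5.2).
- We give a second algorithm that bounds the load on every user, assuming that a link may be shown to either endpoint. For fixed $\varepsilon$ and $p\ge n^{-o(1)}$, it shows each user $n^{o(1)}$ links. It achieves a factor $2+\varepsilon$ for all pairs and $3+\varepsilon$ for every user (Theorem 5.3 and Corollary 5.4).
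- We show that the factor 2 is optimal, and that for constant $p$ the first size bound is optimal up to polylogarithmic factors. We also show that the guarantee for individual users fails in directed graphs (Proposition 4.1).

These results compare against an unlimited budget. They do not give an approximation for a prescribed small budget, and our polylogarithmic factors are far too large for practical use.

Section 2 discusses related work, and Section 3 defines the problem. Section 4 contains the lower bounds and our main combinatorial theorem. Section 5 presents the algorithms, and Section 6 concludes.

## 2. RELATED WORK

Adding edges to reduce the average distance was studied in [12, 13, 15], and adding edges to improve the centrality of one node in [8]. In these works every selected edge appears. Acceptance probabilities were brought to this setting in [16].

The closest theoretical work is that of Vondrák [20]. When edges survive independently with probability $p$, he finds, for each integer $c\ge3$, a set of $O(p^{-c}n^{1+2/c}\log n)$ edges that preserves all distances of the random subgraph within a factor $c$. A constant factor thus costs polynomially many links per user. Moreover, graphs of high girth show that any purely multiplicative guarantee for every pair needs a factor $\Omega(\log n/\log\log n)$ at size $n\operatorname{polylog}n$. We avoid this barrier by allowing an additive term for general pairs and none for one central node.

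Har-Peled and Lusardi [11] obtain near-linear spanners under random edge failures for complete Euclidean graphs. Parchas et al. [14] study practical sparsification of uncertain graphs. Comparing a sparse non-adaptive choice with the full random graph is also standard for spanning trees [10] and matchings [2, 4].

Without failures, guarantees of the form $\alpha d+\beta$ were studied in [3, 9, 19]. Chechik and Lifshitz [6] obtain $\alpha=O(\log\log n)$ and $\beta=O(\log n)$ with $O(n\log n)$ edges. Their bound guided our choice of scales. Theorem 5.1 shows that random failures at any constant rate cost at most one further $\log\log n$ factor in $\alpha$ and a polylogarithmic factor in size. We know of no earlier result of this kind for general graphs.

We borrow several tools. Lemma 4.2 is a form of the boosting argument of Bollobás and Thomason [5] and Goemans and Vondrák [10]. Bounding a spanner by the absence of short cycles goes back to [1], and Popova and Tzalik [17] apply the greedy approach to short paths. Our sampling rounds follow Clarkson [7]. Our second algorithm uses the landmark hierarchy of Thorup and Zwick [18, 19] and, as in [2], takes a union over sampled outcomes. The main new ingredient is Theorem 4.5.

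## 3. PROBLEM FORMULATION

The input is a connected, undirected, unweighted graph $G=(V,E)$ with $n\ge16$ nodes, and a set $C$ of candidate links not in $E$. Each $e\in C$ has a probability $p_e\in[p,1]$, where $p>0$. The random set $X\subseteq C$ contains each $e$ independently with probability $p_e$. It consists of the links that would be accepted if recommended.

For $F\subseteq C$, let $d_F$ be the distance in $(V,E\cup F)$. Recommending $S\subseteq C$ produces the distances $d_{S\cap X}$. We define
$$L_S(u)=\sum_{v\in V}\mathbb E[d_{S\cap X}(u,v)],\qquad L(S)=\sum_{u\in V}L_S(u).$$

**PROBLEM 1 (NETWORK-WIDE LINK RECOMMENDATIONS).** *Given $G$, $C$ and the probabilities, select a small set $S\subseteq C$ for which $L(S)/L(C)$ is small.*

Every policy, including an adaptive one with unlimited budget, ends with a subgraph of $(V,E\cup X)$. Hence $L(C)$ and $L_C(u)$ are lower bounds for all policies.

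Fix a *root* $r\in V$. We call $S$ **$(\alpha,\beta)$-faithful** if, with probability at least $1-n^{-2}$ over $X$, all $x,y\in V$ satisfy
$$d_{S\cap X}(x,y)\le\alpha\,d_X(x,y)+\beta\qquad\text{and}\qquad d_{S\cap X}(x,r)\le\alpha\,d_X(x,r).\tag{1}$$

We call $r$ *central* if $L_C(r)\le\min_uL_C(u)+2$. By Hoeffding's inequality, averaging over $O(n^4\log n)$ samples of $X$ finds a central root with probability $1-O(1/n)$.

**LEMMA 3.1.** *If $S$ is $(\alpha,\beta)$-faithful for a central root, then $L(S)\le(2+o(1))\alpha L(C)$, and $L_S(u)\le(3+o(1))\alpha L_C(u)$ for every $u$.*

**Proof.** Write $\bar d_S=\mathbb E[d_{S\cap X}]$, which is a metric, and let $\alpha'=\alpha+1/n$. Nonzero distances lie between 1 and $n$, so $\bar d_S(x,r)\le\alpha'\bar d_C(x,r)$. Routing through $r$ gives
$$L_S(u)\le\alpha'\big(n\,\bar d_C(u,r)+L_C(r)\big).$$
Summing over $u$ gives $L(S)\le2n\alpha'L_C(r)$. The triangle inequality gives $n\,\bar d_C(u,r)\le L_C(u)+L_C(r)$. Both claims follow, since $L_C(r)\le(1+\frac2{n-1})L_C(u)$ for every $u$. □

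## 4. COMPLEXITY ANALYSIS

In this section we study how many links are needed. We begin with lower bounds. We then show that every large error in a distance has a short witness, and that few witnesses can be needed at the same time.

### 4.1 Lower bounds

**PROPOSITION 4.1.**

(a) *There are instances in which every $S$ of size $o(n^2)$ has $L(S)\ge(2-o(1))L(C)$.*

(b) *For every $p\ge n^{-1/3}$ there are instances in which $L(S)\le\gamma L(C)$ forces $p|S|+1=\Omega(n/\gamma)$.*

(c) *There are strongly connected directed instances with $p=1/2$, a node $r$, and a constant $c>0$, in which every $S$ of size at most $cn^{5/4}$ has $L_S(r)=\Omega(n^{1/4}/\log n)\,L_C(r)$.*

**Proof.** For (a) and (b), let $G$ be a path and let all other pairs be candidates.

(a) Set all probabilities to 1. Then $L(C)=n(n-1)$, while $L(S)\ge2n(n-1)-2(n-1+|S|)$.

(b) Set all probabilities to $p$. Two nodes lack a common neighbor with probability at most $(1-p^2)^{n-2}$, so $L(C)=O(n^2)$. With probability at least $1/2$, at most $\mu=2p|S|$ links of $S$ are accepted. Let $z=\lfloor n/(10\mu+10)\rfloor$. Then at most $2n/5$ nodes are at $G$-distance less than $z$ from an endpoint of an accepted link. Each remaining node has at most $n/5$ nodes at distance less than $z$. Hence $L(S)=\Omega(n^2\max\{z,1\})=\Omega(n^3/(\mu+1))$.

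(c) Take sets $V_1$ and $V_2$ of sizes $m^2$ and $m^4$. Join $r$ to each node of $V_1$ by a private path of $\lceil\log_2m\rceil$ candidate arcs of probability $1/2$. All arcs from $V_1$ to $V_2$ are candidates of probability 1. In $G$, every other node has an arc to $r$, and $r$ starts a new path of $m$ arcs whose last node has an arc to every other node. Thus $n=\Theta(m^4)$.

Some private path is fully accepted with probability at least $1-e^{-m/2}$, so $L_C(r)=O(m^4\log m)$. If $|S|\le m^5/4$, then half of the nodes of $V_2$ receive at most $m/2$ recommended arcs. Each of them is at distance more than $m$ from $r$ with probability at least $1/2$. Hence $L_S(r)\ge m^5/4$. □

### 4.2 Thinning

A *$\theta$-sample* of a set contains each element independently with probability $\theta$. The next lemma turns a rare event that is caused by missing links into a likely one.

**LEMMA 4.2 ([5, 10]).** *Let $\mathcal D$ be a family of subsets of $C$ that is closed under taking subsets. Let $m$ be a positive integer, and let $Y$ be a $\theta$-sample of $C$ with $m\theta\le p$. Then $\Pr[Y\in\mathcal D]\ge\Pr[X\in\mathcal D]^{1/m}$.*

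**Proof.** The union of $m$ independent copies of $Y$ can be coupled to lie inside $X$. If $X\in\mathcal D$, then all the copies are in $\mathcal D$. □

### 4.3 Faults and obstructions

Let $J=\lceil\log_3\log_2n\rceil$ and $t=3^J$. Then $\log_2n\le t<3\log_2n$ and $9\le t\le n$. For $0\le j\le J$ we set
$$\ell_j=\lceil3^j/J\rceil,\qquad a_j=7+6Jj,\qquad b_j=6\cdot3^j.$$
We will use the inequalities
$$\ell_j\le3^j,\qquad 6J\ell_j\ge b_j,\qquad\sum_{i=1}^J\ell_i/3^i\le3/2.\tag{2}$$

Fix the root $r$ and an outcome $X$. Consider an ordered pair $(x,y)$ with $1\le d_X(x,y)\le\ell_J$. Its *level* is $J$ if $y\ne r$. If $y=r$, its level is the least $j\ge1$ with $d_X(x,y)\le\ell_j$. A pair of level $j$ is a **fault** of $S$ if
$$d_{S\cap X}(x,y)>a_j\,d_X(x,y)+b_j.$$
Enlarging $S$ never creates a fault.

**LEMMA 4.3.** *If $S$ has no fault in the outcome $X$, then (1) holds with $\alpha=6J^2+18J+7$ and $\beta=6t$.*

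**Proof.** Let $D=d_X(x,y)\ge1$. Cutting a shortest path into $\lceil D/\ell_J\rceil$ pieces of length at most $\ell_J$ gives
$$d_{S\cap X}(x,y)\le a_JD+b_J\lceil D/\ell_J\rceil\le(a_J+6J)D+b_J.$$
Now let $y=r$. If $D>\ell_J$, then $b_J\le6JD$. Otherwise let $j$ be the level of the pair. Either $j=1$ or $D>\ell_{j-1}$, and in both cases $b_j\le18JD$. □

From now on, a *path* is an oriented simple path in $(V,E\cup C)$. For a path $\sigma$, we write $|\sigma|$ for its number of edges, $C(\sigma)$ for its candidate links, and $\sigma^{-1}$ for its reversal. For a metric $d$, we write $d(\sigma)$ for the distance between the two ends of $\sigma$.

A **0-frame** on $\sigma$ is just the first node of $\sigma$, and it *holds* in every metric. For $j\ge1$, a **$j$-frame** on $\sigma$ consists of a prefix $\tau$ of $\sigma$ with $1\le|\tau|\le\ell_j$, a $(j-1)$-frame on $\tau$, and a $(j-1)$-frame on $\tau^{-1}$. It holds in $d$ if both subframes hold and

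- **(F1)** $d(\tau)>b_j$;
- **(F2)** $d(\lambda)>7|\lambda|$ for every prefix $\lambda$ of $\tau$ or of $\tau^{-1}$ with $|\lambda|\ge1$.

An **obstruction** of level $j\in\{1,\dots,J\}$ is a path $\sigma$ with $1\le|\sigma|\le\ell_j$, together with a $(j-1)$-frame on it. If $j<J$, we require that $\sigma$ end at $r$. The obstruction holds in $d$ if its frame holds and $d(\sigma)>b_j$.

An obstruction that holds continues to hold when distances grow. There are at most $n^{t+1}$ choices of the path, and at most $t^t$ choices of the level and the frame. Hence there are at most $n^{3t}$ obstructions.

**LEMMA 4.4.** *Let $(x,y)$ be a fault of $S$, and let $\pi$ be a shortest path from $x$ to $y$ in $(V,E\cup X)$. Then some suffix of $\pi$ carries an obstruction that holds in $d_{S\cap X}$.*

**Proof.** Let $d=d_{S\cap X}$ and $f_j(\sigma)=d(\sigma)-a_j|\sigma|$. Each $f_j$ is subadditive under concatenation. Call $\sigma$ *$j$-steep* if $f_j(\sigma)>b_j$ and $f_j$ is positive on all prefixes of $\sigma$ of positive length.

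We show by induction that a $j$-steep path $\sigma$ carries a $j$-frame that holds in $d$. This is trivial for $j=0$. For $j\ge1$, let $\sigma_0$ be the prefix of length $\min\{|\sigma|,\ell_j\}$. If $\sigma_0=\sigma$, then $f_{j-1}(\sigma_0)>b_j$. Otherwise $f_{j-1}(\sigma_0)=f_j(\sigma_0)+6J\ell_j>b_j$ by (2).

Let $\tau$ be the shortest prefix of $\sigma_0$ that maximizes $f_{j-1}$. Then $f_{j-1}(\tau)>b_j$, which gives (F1). If $\tau=\tau'\tau''$ with $|\tau''|\ge1$, then
$$f_{j-1}(\tau'')\ge f_{j-1}(\tau)-f_{j-1}(\tau')>0.$$
On prefixes of $\tau$ of positive length we have $f_{j-1}\ge f_j>0$. So (F2) holds, and both $\tau$ and $\tau^{-1}$ are $(j-1)$-steep. This completes the induction.

Now let $j$ be the level of the fault, and let $\sigma$ be the shortest suffix of $\pi$ that maximizes $f_j$. By the same subadditivity argument, $\sigma$ is $j$-steep. It is therefore $(j-1)$-steep and satisfies $d(\sigma)>b_j$. It ends at $y$, which equals $r$ if $j<J$. □

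### 4.4 Few obstructions are needed

We set
$$\delta=n^{-3t-7},\qquad\eta=\frac1{10t},\qquad q=\frac p{5000\,t^4},\qquad M^*=t\,n\,q^{-15}.$$

Consider a finite family of obstructions, indexed by a set $I$. For $c\in I$, let $\sigma_c$ be its path, let $C_c=C(\sigma_c)$, and let $S_{-c}=\bigcup_{c'\ne c}C_{c'}$. We say that $c$ is **needed in** $F\subseteq C$ if its obstruction holds in
$$d_{(F\cup C_c)\cap S_{-c}}.$$
In words, the links supplied by the other paths do not remove the obstruction, even when all of $\sigma_c$ would be accepted. This property depends only on $F\setminus C_c$, and it is preserved when $F$ shrinks.

**THEOREM 4.5.** *If every $c\in I$ is needed in $X$ with probability at least $\delta$, then $|I|\le M^*$.*

The proof builds a random walk on $I$ that travels along accepted pieces of the paths. Two walks with the same endpoints would form a short cycle, which (F1) excludes, so the number of endpoints is almost cubed at each scale. The danger is that many pieces share an unlikely bottleneck and are accepted or rejected together. Condition (F2) rules this out.

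**Proof.** We show that at most $2^{j^*-1}nq^{-15}$ obstructions have any given level $j^*$. The theorem follows by summing over $j^*$, since $2^J\le t$. Suppose the bound fails for some $j^*$, and delete the obstructions of all other levels. Deleting indices only shrinks the sets $S_{-c}$, so the hypothesis is preserved.

***Step 1: positions and anchors.*** All frames now have the shape of the same complete binary tree of height $j^*-1$. We call its vertices *positions*. At a position $z$, each index $c$ has a subframe that sits on some path. We call the first node of that path the *anchor* $x_z(c)$.

If $z$ has height $j\ge1$, then $c$ also has a *segment* at $z$, namely the prefix $\tau$ of that subframe. Let $z'$ and $z''$ be the children of $z$ that correspond to $\tau$ and $\tau^{-1}$. The segment runs from $x_z(c)=x_{z'}(c)$ to $x_{z''}(c)$.

At each leaf, group the indices by their anchor. While some nonempty group has fewer than $q^{-15}$ members, delete its members from $I$. There are at most $2^{j^*-1}n$ groups, so $I$ remains nonempty. Now every nonempty group has at least $q^{-15}$ members.

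***Step 2: samples.*** We process the positions in order of increasing height. At each non-leaf position we draw fresh independent $q$-samples $Y_1,Y_2$ of $C$ and $U_1,U_2$ of $I$. At any moment, let $Y$ and $U$ be the unions of the samples of $C$ and of $I$ drawn so far, and let
$$H=Y\cap\bigcup_{c\in U}C_c.$$
The set $H$ only grows. If $c\notin U$, then $H\subseteq Y\cap S_{-c}$.

Fewer than $t$ samples of each kind are ever drawn. We have $\ln(1/\delta)\le4t^2$, so Lemma 4.2 with $m=5000t^3$ gives
$$\Pr[c\text{ is not needed in a union of at most }t\text{ independent }q\text{-samples}]\le1-\delta^{1/m}\le\eta.\tag{3}$$

At a given moment, call $c$ **promising** if $c\notin U$ and, conditioned on the past, $c$ is needed in $Y\cup Y'$ with probability at least $1/2$. Here $Y'$ is a further independent $q$-sample of $C$. By (3) and Markov's inequality,
$$\Pr[c\text{ is not promising}]\le tq+2\eta\le3\eta.\tag{4}$$

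**Claim A.** *Fix the past, a node $w$, and numbers $\rho,s\ge0$. Let $D$ be a set of promising indices. Suppose each $c\in D$ has a subpath $\lambda_c$ of $\sigma_c$ or $\sigma_c^{-1}$, of length at most $s$ and ending at $w$, for which its obstruction requires $d(\lambda_c)>2\rho+s$. Suppose also that the first nodes of these subpaths are pairwise within $d_H$-distance $2\rho$. Then $|D|\le2q^{-s}$.*

Draw $Y'$, and say that $c$ *wins* if $C(\lambda_c)\subseteq Y'$ and $c$ is needed in $Y\cup Y'$. These two events are independent, so $c$ wins with probability at least $q^s/2$.

Suppose two distinct indices $c,c'$ both win. Go through $E\cup H$ from the start of $\lambda_c$ to the start of $\lambda_{c'}$, and then follow $\lambda_{c'}$ to $w$. This walk has length at most $2\rho+s$, and its candidate links lie in $(Y\cup Y')\cap S_{-c}$. This contradicts the fact that $c$ is needed. So at most one index wins, which proves the claim.

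***Step 3: the walk.*** Define
$$\rho_0=0,\quad\rho_j=3\rho_{j-1}+2\ell_j,\qquad N_0=q^{-15},\quad N_j=N_{j-1}^3\,q^{4\ell_j},\qquad\gamma_j=11\eta(3^j-1).$$
By (2), we have $\rho_j\le3^{j+1}$ and $N_j\ge q^{-9\cdot3^j}$. Write $\|\Gamma\|$ for the sum of the entries of a matrix $\Gamma$.

When we process a position $z$ of height $j$, we construct a nonnegative $I\times I$ matrix $\Gamma_z$. It is determined by the samples drawn up to and including $z$, and it has the following properties.

- **(P1)** All row sums and column sums are at most 1.
- **(P2)** All entries are at most $1/N_j$. If $\Gamma_z(u,v)>0$, then $d_H(x_z(u),x_z(v))\le\rho_j$ once $z$ has been processed.
- **(P3)** If $j\ge1$, every row of $\Gamma_z$ is entrywise at most a convex combination of rows of $\Gamma_{z'}$. The same holds for columns.
- **(P4)** $\mathbb E\|\Gamma_z\|\ge(1-\gamma_j)|I|$.

At a leaf, we let $\Gamma_z(u,v)$ be the reciprocal of the group size if $u$ and $v$ are in the same group, and 0 otherwise. All four properties hold.

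Now let $j\ge1$, and put $A=\Gamma_{z'}$ and $B=\Gamma_{z''}$. Let $\tau_c$ be the segment of $c$ at $z$. In this step, "promising" and "the past" refer to the moment just before the samples $Y_1,Y_2,U_1,U_2$ of $z$ are drawn. For $i=1,2$ define
$$T_i(c)=q^{-1-|C(\tau_c)|}\cdot\mathbf 1\big[c\text{ is promising},\ c\in U_i,\ C(\tau_c)\subseteq Y_i\big].$$
Then $T_i(c)\le q^{-2\ell_j}$. Given the past, the vectors $T_1$ and $T_2$ are independent, and $T_i(c)$ has mean 1 for every promising $c$.

**Claim B.** *Fix the past. Let $g$ be a row or column of $A$ or $B$, let $T\in\{T_1,T_2\}$, and let $Z=\sum_cg(c)T(c)$. Then $\mathbb E[Z\cdot\mathbf 1[Z>1+\eta]]\le2\eta$.*

Orient each segment so that it starts at the anchor of the child to which $g$ belongs. Let $\tau_c[s]$ be the node reached after $s$ edges. We first show that, for every node $w$ and every $1\le s\le\ell_j$,
$$\sum_{c\text{ promising},\ \tau_c[s]=w}g(c)\le2q^{2s}.\tag{5}$$

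Choose $i\le j-1$ with $3^i\le s\le3^{i+1}$. By repeated use of (P3), it suffices to prove (5) for a row or column of the matrix at a position of height $i$ with the same anchors. By (P2), the anchors in its support are pairwise within $d_H$-distance $2\rho_i\le6s$. By (F2), Claim A applies to the length-$s$ prefixes of the segments. So at most $2q^{-s}$ indices contribute. Each contributes at most $1/N_i\le q^{3s}$, which proves (5).

Next we bound the variance of $Z$. The diagonal terms sum to at most $q^{-2\ell_j}/N_{j-1}\le q^3$. For distinct promising $c,c'$ we have
$$\mathbb E[T(c)T(c')]=q^{-|C(\tau_c)\cap C(\tau_{c'})|}.$$
The covariance is therefore zero unless the two segments share a candidate link. If they do, let $s\ge1$ be the largest number for which $\tau_{c'}[s]$ lies on $\tau_c$. The segments share at most $s$ links, so the covariance is at most $q^{-s}$. Each segment has at most $t+1$ nodes, so (5) gives
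$$\operatorname{Var}Z\le q^3+\sum_cg(c)\,(t+1)\sum_{s\ge1}q^{-s}\cdot2q^{2s}\le5tq\le\eta^3.$$

Finally, $\mathbb EZ\le1$. Whenever $Z>1+\eta$, we have $Z-\mathbb EZ>\eta$, and hence $Z\le(Z-\mathbb EZ)+1\le2(Z-\mathbb EZ)^2/\eta^2$. Taking expectations proves the claim.

We now give each quadruple $(u,c,c',v)\in I^4$ the weight
$$A(u,c)\,T_1(c)\,B(c,c')\,T_2(c')\,A(c',v).$$
Let $Y^+$ be the union of all samples of $C$ so far, including $Y_1$ and $Y_2$. We discard the quadruple if any of the following holds:

1. $\sum_yA(u,y)T_1(y)>1+\eta$;
2. $\sum_yB(c,y)T_2(y)>1+\eta$;
3. $\sum_yT_1(y)B(y,c')>1+\eta$;
4. $\sum_yT_2(y)A(y,v)>1+\eta$;
5. $c\in U_2$, or $c$ is not needed in $Y^+$;
6. $c'\in U_1$, or $c'$ is not needed in $Y^+$.

We let $\Gamma_z(u,v)$ be the total weight of the remaining quadruples with ends $u$ and $v$, divided by $(1+\eta)^2$.

*Proof of (P1) and (P3).* By rules 1 and 2, row $u$ of $\Gamma_z$ is at most a nonnegative combination of the rows $A(c',\cdot)$ whose coefficients sum to at most 1. Rules 3 and 4 give the same for columns.

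*Proof of (P2).* A quadruple of positive weight gives a walk
$$x_z(u)\to x_z(c)\xrightarrow{\ \tau_c\ }x_{z''}(c)\to x_{z''}(c')\xrightarrow{\ \tau_{c'}^{-1}\ }x_z(c')\to x_z(v).$$
The three unlabeled parts have length at most $\rho_{j-1}$ each, and their candidate links were in $H$ before $z$ was processed. The candidate links of the two segments are in $H$ afterwards. The total length is at most $\rho_j$.

We claim that each pair $(u,v)$ has at most one remaining quadruple of positive weight. Suppose that $(u,c,c',v)$ and $(u,\bar c,\bar c',v)$ both remain, with $c\ne\bar c$. Their walks form a closed walk of length at most $2\rho_j\le b_j$. Removing the displayed traversal of $\tau_c$ leaves a walk between the two ends of $\tau_c$.

By rule 5, $c\notin U_2$, so $c$ differs from $c'$ and $\bar c'$. Since $c$ is promising, it belongs to no earlier sample of $I$. Hence all candidate links of this walk lie in $Y^+\cap S_{-c}$. But $c$ is needed in $Y^+$, so this contradicts (F1). The case $c'\ne\bar c'$ is symmetric, by rule 6. Therefore every entry is at most $N_{j-1}^{-3}q^{-4\ell_j}=1/N_j$.

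*Proof of (P4).* For matrices satisfying (P1), the deficiency $|I|-\|\Gamma\|$ is subadditive under products. This follows by applying $ab\ge a+b-1$ to the column sums of the first factor and the row sums of the second.

Let $P$ be the diagonal indicator matrix of the promising indices. Given the past, the expected total weight before discarding is $\|APBPA\|$. By (4), its unconditional expectation is at least $(1-3\gamma_{j-1}-6\eta)|I|$.

Each of rules 1–4 depends on only one of $T_1$ and $T_2$. Average over the other one, and sum over the indices that the rule does not involve, using (P1). By Claim B, the rule then discards expected weight at most $2\eta|I|$.

Among the quadruples that pass rule 2, those with a given $c$ have total weight at most $(1+\eta)T_1(c)$. The event in rule 5 is independent of the event $\{c\in U_1,\ C(\tau_c)\subseteq Y_1\}$, and by (3) it has probability at most $q+\eta$. So rule 5 discards additional expected weight at most $(1+\eta)(q+\eta)|I|\le3\eta|I|$. The same holds for rule 6, using rule 3.

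The final division lowers our bound by at most $2\eta|I|$. The expected deficiency is therefore at most $(3\gamma_{j-1}+22\eta)|I|=\gamma_j|I|$.

***Step 4: the contradiction.*** Let $\Gamma$ be the matrix at the top position, where the anchor of $c$ is the first node of $\sigma_c$. Consider the moment after all positions have been processed. By (P1), (P4) and (4), the expected weight of $\Gamma$ in promising columns is at least
$$(1-\gamma_{j^*-1}-3\eta)|I|\ge\left(1-\tfrac{11}{30}-\tfrac1{30}\right)|I|>|I|/2.$$
So in some outcome, some row has weight more than $1/2$ on promising indices.

Fix a node $w$. Apply Claim A to the promising indices in the support of this row whose paths end at $w$. We take $\lambda_c=\sigma_c$, $\rho=\rho_{j^*-1}$ and $s=\ell_{j^*}$, which is allowed since $2\rho+s\le3\cdot3^{j^*}<b_{j^*}$. These indices have total weight at most
$$2q^{-\ell_{j^*}}/N_{j^*-1}\le2q^{2\cdot3^{j^*}}.$$
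If $j^*<J$, all paths end at $r$, so the promising weight of the row is at most $2q^6<1/2$. If $j^*=J$, summing over $w$ bounds it by $2nq^{2t}\le2/n<1/2$. Both cases are contradictions. □

## 5. ALGORITHMS

Both algorithms simulate outcomes of $X$ from the known probabilities. Neither observes a real acceptance.

### 5.1 The Repair algorithm

The first algorithm samples faults and recommends their shortest paths. It never computes a frame. A *trial* is a triple $(X,x,y)$, consisting of a fresh outcome $X$ and a uniformly random pair $(x,y)\in V^2$.

**Algorithm 1** The *Repair* algorithm

1. Set $M=\lceil8M^*\rceil$. If $M\ge|C|$, return $C$. Otherwise set $S=\emptyset$.
2. Repeat $\lceil6\log_2n\rceil$ times:
   - Draw $2Mn^6$ independent trials.
   - If at least $M$ of them are faults of the current $S$, take the first $M$ of these. For each, add to $S$ the candidate links of a shortest path from $x$ to $y$ in $(V,E\cup X)$, chosen by a fixed rule.
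3. Return $S$.

**THEOREM 5.1.** *For every instance of Section 3 and every root, Repair runs in polynomial time and selects $O(n\log^{63}n/p^{15})$ links. With probability $1-O(1/n)$, its output is $(\alpha,\beta)$-faithful with $\alpha=O((\log\log n)^2)$ and $\beta\le18\log_2n$.*

**Proof.** The case $M\ge|C|$ is trivial. Otherwise $M<n^2$, so the running time is polynomial. Each round adds at most $Mt$ links, which gives the size bound.

Let $\Phi(S)$ be the probability that a trial is a fault of $S$. Consider a round that starts with $\Phi(S)\ge n^{-6}$. By the Chernoff bound, it finds $M$ faults with probability at least $1-e^{-M/4}\ge7/8$. Condition on this. The chosen trials $\xi_1,\dots,\xi_M$ are then independent, and each is distributed as a trial conditioned on being a fault of $S$.

Let $Q_i$ be the union of $S$ with the links added for all chosen trials other than $\xi_i$. Call $i$ *stubborn* if $\xi_i$ is a fault of $Q_i$. By Lemma 4.4, the path of a stubborn trial contains an obstruction that holds in $d_{Q_i\cap X_i}$, where $X_i$ is the outcome in $\xi_i$. Fix one such obstruction for every stubborn $i$.

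Call an obstruction with path $\sigma$ *rare for* $Q$ if it holds in $d_{(X\cup C(\sigma))\cap Q}$ with probability less than $\delta$. For fixed $Q$, the probability that some rare obstruction has $C(\sigma)\subseteq X$ and holds in $d_{Q\cap X}$ is at most $n^{3t}\delta=n^{-7}$. The set $Q_i$ is independent of $\xi_i$, and conditioning on a fault multiplies probabilities by at most $n^6$. Hence $i$ is stubborn with an obstruction that is rare for $Q_i$ with probability at most $1/n\le1/16$.

The obstructions of the remaining stubborn indices satisfy the hypothesis of Theorem 4.5, because $S_{-i}\subseteq Q_i$. There are therefore at most $M^*\le M/8$ of them. By symmetry, index $M$ is stubborn with probability at most $3/16$.

Every fault of $Q_M$ is a fault of $S$, so this probability equals $\mathbb E[\Phi(Q_M)]/\Phi(S)$. Removing the conditioning, the round multiplies $\Phi$ by at most $1/8+3/16<1/2$ in expectation.

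Since $\Phi$ never increases, every round satisfies $\mathbb E[\Phi(S_{\rm new})\mid S]\le\Phi(S)/2+n^{-6}$. At the end we have $\mathbb E\,\Phi(S)\le3n^{-6}$. By Markov's inequality, $n^2\Phi(S)\le n^{-2}$ with probability at least $1-3n^{-2}$. In that case $S$ has no fault with probability at least $1-n^{-2}$ over $X$, and Lemma 4.3 applies. □

Choosing a central root and applying Lemma 3.1 gives our main result.

**COROLLARY 5.2.** *For every instance of Section 3, one can select in polynomial time a set $S$ of $n(\log n/p)^{O(1)}$ links such that, with probability $1-O(1/n)$,*
$$L_S(u)=O((\log\log n)^2)\,L_C(u)\ \text{ for every }u,\qquad L(S)=O((\log\log n)^2)\,L(C).$$

### 5.2 The Landmarks algorithm

Repair bounds the total number of links, but it may concentrate them on a few users. The second algorithm uses more links, bounds the load of every user, and achieves the optimal factor. Here we assume that a link may be shown to either endpoint, and that this choice does not affect its acceptance.

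Fix $\varepsilon\in(0,1]$ and an integer $1\le h\le\log_2n$. Let $\Lambda$ be the least odd integer that is at least $1+4/\varepsilon$, and set
$$\Delta=\Lambda^{h+1},\qquad\kappa=\lceil6n^{1/h}\ln n\rceil,\qquad m=\lceil(\Delta+9)\ln n\rceil.$$
Let $A_0=V$. For $0\le i<h$, let $A_{i+1}$ consist of $r$ and an $n^{-1/h}$-sample of $A_i$.

Fix an ordering of $V$. For $F\subseteq C$, let $B_{v,i}(F)$ be the $\kappa$ nodes of $A_i$ nearest to $v$ in $d_F$, with ties broken by this ordering. If $|A_i|\le\kappa$, we take all of $A_i$. Let $\mathcal P_{v,i}(F)$ contain the lexicographically first shortest path from $v$ to each node of $B_{v,i}(F)$ at distance at most $\Delta$. We say that $v$ *selects* the first edges of these paths, for $0\le i\le h$. Let $K(F)$ be the set of all selected candidate links.

**Algorithm 2** The *Landmarks* algorithm

1. Draw $A_1,\dots,A_h$, and draw $n^6$ independent outcomes $X_1,X_2,\dots$.
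2. Return $S=\bigcup_sK(X_s)$, and show each link to one node that selected it.

**THEOREM 5.3.** *For every instance of Section 3 and every root, Landmarks runs in polynomial time. With probability $1-O(1/n)$, its output is $(1+\varepsilon,\Delta)$-faithful and each user is shown at most $e(h+1)\kappa\,(m/p)^\Delta$ links.*

**Proof.** The running time is clearly polynomial.

*Load.* Fix the sets $A_i$, a node $v$ and a level $i$. For a path $\pi$ from $v$ of length at most $\Delta$, let
$$\mathcal D_\pi=\{F:\pi\in\mathcal P_{v,i}(F\cup C(\pi))\}.$$
Deleting links outside $\pi$ only removes competitors of $\pi$, so $\mathcal D_\pi$ is closed under subsets. Let $\Pi$ be the set of paths with $\Pr[X\in\mathcal D_\pi]\ge e^{-m}$.

Let $Y$ be a $(p/m)$-sample of $C$. By Lemma 4.2, each $\pi\in\Pi$ lies in $\mathcal P_{v,i}(Y)$ with probability at least $(p/m)^\Delta/e$. Since $|\mathcal P_{v,i}(Y)|\le\kappa$, we get $|\Pi|\le e\kappa(m/p)^\Delta$.

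There are at most $n^\Delta$ possible paths, so $\mathcal P_{v,i}(X)\not\subseteq\Pi$ with probability at most $n^\Delta e^{-m}\le n^{-9}$. A union bound over all outcomes, nodes and levels proves the load bound.

*Good outcomes.* Let $X$ be a fresh outcome. Call it *good* if

- $K(X)\subseteq S$;
- $|A_h|\le\kappa$;
- $B_{v,i}(X)$ meets $A_{i+1}$ for all $v$ and all $i<h$.

By symmetry among the $n^6+1$ outcomes, a given link lies in $K(X)\setminus S$ with probability at most $n^{-6}$. The second condition fails with probability at most $1/\kappa!\le n^{-6}$. For given $v$ and $i$, the third condition holds if $B_{v,i}(X)=A_i$, because this set contains $r$. Otherwise it fails with probability at most $(1-n^{-1/h})^\kappa\le n^{-6}$.

So $X$ is good with probability at least $1-3n^{-4}$ overall. By Markov's inequality, it remains to prove (1) for good $X$.

*Distances.* Write $d=d_X$. If $\pi\in\mathcal P_{v,i}(X)$ has second node $v'$, then the rest of $\pi$ lies in $\mathcal P_{v',i}(X)$. Indeed, the rest is again the lexicographically first shortest path, and any node that precedes its endpoint in the order seen from $v'$ also precedes it in the order seen from $v$. Hence all the paths in these sets lie in $(V,E\cup K(X))$, and $K(X)\subseteq S\cap X$.

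Let $R_i=\Lambda^i-1$ and $D_i=(R_{i+1}-R_i)/2$. Each $D_i$ is a positive integer with $2R_i\le\varepsilon D_i$, and $R_i+D_i\le\Delta$ for $i\le h$. Define the *rank* of a node $x$ as the least $i<h$ with $d(x,A_{i+1})>R_{i+1}$, or as $h$ if there is none. We claim that, if $x$ has rank $i$ and $d(x,y)\le D_i$, then
$$d_{S\cap X}(x,y)\le d(x,y)+2R_i.\tag{6}$$

Let $a$ be the first node of $B_{x,i}(X)$. Then $d(x,a)\le R_i$ and $d(y,a)\le R_i+D_i$. Suppose $a\notin B_{y,i}(X)$. Then $i<h$, and $B_{y,i}(X)$ contains a node of $A_{i+1}$ within distance $R_i+D_i$ of $y$. That node is within distance $R_i+2D_i=R_{i+1}$ of $x$, which contradicts the rank of $x$. So both $x$ and $y$ keep shortest paths to $a$, and (6) follows.

Now follow a shortest path between any two nodes. From a node of rank $i$, advance by $D_i$ edges whenever that many remain. By (6), this costs at most $(1+\varepsilon)D_i$. The last, shorter piece has additive error at most $2R_h\le\Delta$. If the path ends at $r$, the last piece has no error, since $r\in A_h=B_{x,h}(X)$ for every $x$ and the piece has length at most $\Delta$. □

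**COROLLARY 5.4.** *Fix $\varepsilon>0$, suppose that $p\ge n^{-o(1)}$, and suppose that links may be shown to either endpoint. For large $n$, one can select in polynomial time a set $S$ such that, with probability $1-O(1/n)$, each user is shown $n^{o(1)}$ links and*
$$L(S)\le(2+\varepsilon)L(C),\qquad L_S(u)\le(3+\varepsilon)L_C(u)\ \text{ for every }u.$$
*For fixed $p$, the number of links per user is $n^{O(1/\log\log n)}$.*

**Proof.** We may assume $\varepsilon\le1$. Apply Theorem 5.3 with $\varepsilon/4$ and a central root, and then Lemma 3.1. Let $h\to\infty$ slowly enough that $\Delta\log(m/p)=o(\log n)$. For fixed $p$, take the largest $h$ with $\Delta\le\sqrt{\log n}$, so that $h=\Theta(\log\log n)$. □

By Proposition 4.1(a), the constant 2 cannot be improved.

## 6. CONCLUSIONS

We studied link recommendations for the expected distances of a whole undirected, unweighted network. When links are accepted independently with at least constant probability, one batch with a polylogarithmic average number of links per user comes within $O((\log\log n)^2)$ of recommending every candidate. With $n^{o(1)}$ links per user, the optimal all-pairs factor of 2 can be approached.

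Three questions remain open. We do not know whether a constant factor is possible with $n\operatorname{polylog}n$ links. We do not know whether the polylogarithmic bound of Theorem 5.1 can hold for every user rather than on average. Finally, the dependence on $1/p$ lies between the linear lower bound of Proposition 4.1(b) and our fifteenth power, which we did not try to optimize.

## 7. REFERENCES

[1] I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares. On sparse spanners of weighted graphs. *Discrete & Computational Geometry*, 9, 1993.

[2] S. Behnezhad, M. Derakhshan, and M. Hajiaghayi. Stochastic matching with few queries: (1−ε) approximation. In *STOC*, 2020.

[3] U. Ben-Levy and M. Parter. New (α, β) spanners and hopsets. In *SODA*, 2020.

[4] A. Blum, J. P. Dickerson, N. Haghtalab, A. D. Procaccia, T. Sandholm, and A. Sharma. Ignorance is almost bliss: Near-optimal stochastic matching with few queries. In *EC*, 2015.

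[5] B. Bollobás and A. Thomason. Threshold functions. *Combinatorica*, 7, 1987.

[6] S. Chechik and G. Lifshitz. (α, β) spanners and hybrid spanners with nearly tight bounds. arXiv:2609.39617, 2026.

[7] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2), 1995.

[8] P. Crescenzi, G. D'Angelo, L. Severini, and Y. Velaj. Greedily improving our own centrality in a network. In *SEA*, 2015.

[9] M. Elkin and D. Peleg. (1+ε, β)-spanner constructions for general graphs. *SIAM Journal on Computing*, 33(3), 2004.

[10] M. X. Goemans and J. Vondrák. Covering minimum spanning trees of random subgraphs. *Random Structures & Algorithms*, 29(3), 2006.

[11] S. Har-Peled and M. C. Lusardi. Dependable spanners via unreliable edges. arXiv:2407.01466, 2024.

[12] A. Meyerson and B. Tagiku. Minimizing average shortest path distances via shortcut edge addition. In *APPROX*, 2009.

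[13] M. Papagelis, F. Bonchi, and A. Gionis. Suggesting ghost edges for a smaller world. In *CIKM*, 2011.

[14] P. Parchas, N. Papailiou, D. Papadias, and F. Bonchi. Uncertain graph sparsification. arXiv:1611.04308, 2016.

[15] N. Parotsidis, E. Pitoura, and P. Tsaparas. Selecting shortcuts for a smaller world. In *SDM*, 2015.

[16] N. Parotsidis, E. Pitoura, and P. Tsaparas. Centrality-aware link recommendations. In *WSDM*, 2016.

[17] E. Popova and E. Tzalik. New greedy spanners and applications. arXiv:2603.17085, 2026.

[18] M. Thorup and U. Zwick. Approximate distance oracles. *Journal of the ACM*, 52(1), 2005.

[19] M. Thorup and U. Zwick. Spanners and emulators with sublinear distance errors. In *SODA*, 2006.

[20] J. Vondrák. Shortest-path metric approximation for random subgraphs. *Random Structures & Algorithms*, 30, 2007.
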